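# CHOOSING THE WHOLE KERNEL FROM THE DATA: UNIFORM ERROR BOUNDS FOR A DENSITY AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

Kernel estimation of a bounded density on $\mathbf R^d$ is studied when the whole kernel, and not merely its width, is chosen from the data. Consider all kernels with $\int|K|\le\rho$ whose support and variation are bounded by a power of the sample size $n$. For an absolute constant $m$, the classical bound on the uniform deviation of a single kernel estimate is shown to hold simultaneously for the $m$-fold convolution powers of all these kernels. There is no entropy condition and no extra logarithm. The proof rests on Freiman's theorem.

Given a bound on the density, this yields one estimate whose expected uniform error is within a constant factor of that of the best Borel kernel on $[-1,1]^d$ with $\int|K|\le\rho$, provided the density is bounded below on some cube. The remainder is $n^{-1/2+\gamma}$ plus the modulus of continuity at $n^{-a}$, for any fixed $\gamma,a>0$. An error bound for derivatives and a minimax consequence on the torus are also proved. The constants are very large, and no efficient algorithm is claimed.

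*Key words and phrases.* Density estimate, density derivative, choice of kernel, oracle inequality, supremum norm, large spectrum, Freiman's theorem.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbf R^d$, with law $P$ and empirical measure $P_n$. Every integrable function $K$ defines an estimate

$$K*P_n(x)=n^{-1}\sum_{l=1}^nK(x-X_l). \tag{1}$$

The window width has been absorbed into $K$. Its role is played by $h(K)=1/\int K^2$, which is proportional to $w^d$ when $K$ is a fixed shape rescaled to width $w$.

For a fixed regular shape on the line and uniformly continuous $f$, Silverman (1978) proved strong uniform consistency when $h\to0$ and $nh/\log n\to\infty$. Under slightly stronger conditions he found the exact order $\{\log(1/h)/(nh)\}^{1/2}$ of the uniform deviation. The kernel one would like to use depends on $f$, so later work has sought bounds valid for many kernels at once, and rules for choosing among them. Einmahl and Mason (2005) made the deviation bound uniform in the width, and Mason (2004) treated Vapnik–Chervonenkis classes of shapes. Selection rules with oracle inequalities are given by Devroye and Lugosi (2001), Goldenshluger and Lepski (2009, 2011) and Lepski (2013). In these works the family of kernels is restricted by a parametrization or a complexity condition. Any feature of $f$ that is to be exploited, such as anisotropy or a hidden direction, must be foreseen when the family is written down.

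Two earlier results allow much larger families, both in Gaussian models. For squared error, thresholding the Fourier coefficients competes with every kernel up to a logarithm (Donoho and Johnstone, 1994), but that argument does not control uniform error. Closest to the present work, Juditsky and Nemirovski (2009) compete pointwise with all filters on a given cube. Their loss is polynomial in the ratio of the filter's $L^2$ norm to that of the flat average over the cube, and it is therefore large for kernels carried by thin or scattered sets.

This paper removes the restriction to small families. Theorem A gives the deviation bound $\{\log n/(nh)\}^{1/2}+\log n/(nh)$, for bounded $f$, simultaneously for the convolution powers $K^{*m}$ of all kernels with $\int|K|\le\rho$ and polynomially bounded support and variation. Theorem B turns this into a rule for choosing the kernel, for $f$ or a derivative, when a bound on $f$ is known. Theorem C shows that, if $f$ is also bounded below on some cube, the resulting estimate satisfies

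$$\mathbb E\|\hat f-f\|_\infty\le C\Big\{\inf_K\mathbb E\|K*P_n-f\|_\infty+n^{-1/2+\gamma}+\omega_f(n^{-a})\Big\}. \tag{2}$$

Here $\omega_f$ is the modulus of continuity, and $\gamma,a>0$ are fixed at will. The infimum is over **all** Borel functions $K$ on $[-1,1]^d$ with $\int|K|\le\rho$; already $\rho=1$ admits every probability kernel on that cube. The last section also gives a minimax consequence, and an example on the circle showing that the bound on $\int|K|$ cannot be dropped.

The deviation bound is false for $m=1$. A convolution power, however, is concentrated on the frequencies where the Fourier transform of $K$ is large, and these frequencies have additive structure. By Freiman's theorem, most of them can be specified by a bounded number of integers. The number of essentially different possibilities is then only a power of $n$, as it is for a parametric family. Counting structured sets in order to apply a union bound is an idea from the study of random Cayley graphs (Green, 2005; Alon and Pham, 2025).

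Throughout, $n\ge2$, $\|\cdot\|_\infty$ is the essential supremum, distances are measured in the maximum norm, and $|\cdot|$ applied to a set is its cardinality or volume. The variation $V(K)$ is the largest total mass of the measures $|\partial K/\partial x_i|$. Write $e(t)=\exp(2\pi it)$ and

$$\psi_M(s)=(Ms)^{1/2}+s .$$

The constant $C$ may change between occurrences and depends only on $d$ unless otherwise stated.

## 2. Preliminary results

This section takes place on the torus $\mathbf T^d=\mathbf R^d/\mathbf Z^d$. Let $\kappa$ be a real function with $\|\kappa\|_1\le1$ and $0<S=\|\kappa\|_2^2<\infty$. Put

$$\hat\kappa(k)=\int\kappa(y)e(-k\cdot y)\,dy,\qquad \operatorname{Spec}(\delta)=\{k\in\mathbf Z^d:|\hat\kappa(k)|\ge\delta\}.$$

Parseval's identity gives $|\operatorname{Spec}(\delta)|\le S/\delta^2$.

A *progression of rank* $r$ is a set $\{a_0+l_1a_1+\dots+l_ra_r:0\le l_i<L_i\}$ in $\mathbf Z^d$, with integer $l_i$. The *energy* of a finite set $B$ is $\|1_B*1_B\|_2^2$, the number of solutions in $B$ of $b_1+b_2=b_3+b_4$. It is at most $|B|^3$.

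Two theorems of additive combinatorics are needed. In both, $Q\ge2$ and $c$ is an absolute constant. The Balog–Szemerédi–Gowers theorem (Tao and Vu, 2006, Section 2.5) says that a set $B$ of energy at least $|B|^3/Q$ has a subset $B'$ with $|B'|\ge Q^{-c}|B|$ and $|B'+B'|\le Q^c|B'|$. Freiman's theorem, in the form of Green and Ruzsa (2007, Theorem 1.1), says that a finite set $B'\subset\mathbf Z^d$ with $|B'+B'|\le Q|B'|$ lies in a progression of rank at most $Q^c$ and cardinality at most $\exp(Q^c)|B'|$. Together they give the following statement, with another absolute constant $c$.

**(F)** *If $B\subset\mathbf Z^d$ has energy at least $|B|^3/Q$, then some progression of rank at most $Q^c$ and cardinality at most $\exp(Q^c)|B|$ contains at least $Q^{-c}|B|$ points of $B$.*

The first proposition finds structure in any sizeable part of the spectrum. The small exponent of $D$ is essential later. The proof combines a lower bound for energies of large spectra (compare Shkredov, 2008), the pigeonhole argument of the asymmetric Balog–Szemerédi–Gowers theorem (Tao and Vu, 2006, Section 2.6), and a truncation as in Bourgain and Gamburd (2008).

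**PROPOSITION 1.** *There is an absolute integer $A\ge5$ with the following property. Suppose that $0<\delta\le\frac12$, $D\ge1$ and $R\ge D^{1/6}\delta^{-A}$. If $\Gamma\subset\operatorname{Spec}(\delta)$ and $|\Gamma|\ge S/D$, then some progression of rank at most $R$ and cardinality at most $e^RS$ contains at least $|\Gamma|/R$ points of $\Gamma$.*

**PROOF.** Let $\mu$ be the uniform probability on $\Gamma$, and put $E_t=\|\mu^{*t}\|_2^2$. Choose $c_k$ of modulus one with $c_k\hat\kappa(k)=|\hat\kappa(k)|$, and let $p(y)=\sum_kc_k\mu(k)e(-k\cdot y)$. Then $\int|\kappa||p|\ge\delta$. The coefficients of $p^t$ are dominated in modulus by $\mu^{*t}$. Hence the Hölder and Cauchy–Schwarz inequalities give

$$\delta^t\le\int|\kappa||p|^t\le(SE_t)^{1/2}. \tag{3}$$

Put $c'=22c+8$, with $c$ as in (F). Fix an integer $T\ge6c'$, and set $A=2^{T+1}$ and $Q=(D\delta^{-A})^{1/T}\ge16$. Since $E_1\le D/S$, (3) gives $E_1/E_{2^T}\le Q^T$. Thus some $t\in\{1,2,4,\dots,2^{T-1}\}$ has $E_{2t}\ge E_t/Q$. Write $\lambda=\mu^{*t}$ and $E=E_t$, and let

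$$B=\{k:EQ^{-4}\le\lambda(k)\le EQ^2\}.$$

The part of $\lambda$ above the upper threshold has $\ell^1$ norm at most $Q^{-2}$. The part below the lower threshold has $\ell^2$ norm at most $E^{1/2}Q^{-2}$. By Young's inequality,

$$\|(\lambda1_B)*(\lambda1_B)\|_2\ge(E/Q)^{1/2}-4E^{1/2}Q^{-2}\ge\tfrac12(E/Q)^{1/2}.$$

The energy of $B$ is therefore at least $E^{-3}Q^{-10}$. Also $|B|\le Q^4/E$. It follows that the energy is at least $Q^{-22}|B|^3$ and that $|B|\ge Q^{-4}/E$.

By (F) and (3), there is a progression $\Pi$ of rank at most $Q^{c'}$ with

$$\lambda(\Pi)\ge Q^{-c'},\qquad|\Pi|\le\exp(Q^{c'})/E\le\exp(Q^{c'})\,\delta^{-A/2}S .$$

Since $\lambda$ is an average of translates of $\mu$, some translate of $\Pi$ has $\mu$-measure at least $Q^{-c'}$. Finally $Q^{c'}\le D^{1/6}\delta^{-A/6}$, so $Q^{c'}+\delta^{-A/2}\le R$. This translate has all the required properties. ∎

Now fix an integer $J\ge1$ and let $\Omega=\{-J,\dots,J\}^d$. The next proposition covers the spectrum of every $\kappa$ by sets from short lists fixed in advance. Its sampling step is Maurey's empirical method, as used by Rudelson and Vershynin (2008).

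**PROPOSITION 2.** *There are families $\mathcal G_{ij}$ $(i,j\ge1)$ of subsets of $\Omega$, not depending on $\kappa$, such that*

$$\log|\mathcal G_{ij}|\le C\,16^i\,2^{4Aj}\log|\Omega|$$

*and the following holds. For every $\kappa$ and $j$, the set $\Omega\cap\operatorname{Spec}(2^{1-j})$ is covered by disjoint sets $\Gamma_i\in\mathcal G_{ij}$, $i\ge1$, with*

$$|\Gamma_i|\le128\cdot4^j\,64^{-i}S.$$

**PROOF.** Fix $j$, and put $\delta=2^{-j}$ and $\theta_i=\delta(2-2^{-i})$ for $i\ge0$. For a given $i\ge1$ let

$$D=64^i,\qquad R=2^{i+Aj},\qquad\eta=\theta_i-\theta_{i-1}=2^{-i-j}.$$

Note that $D/\delta^2\le R^6<e^R$. A set $U_i\subset\Omega$ will be constructed with

$$|U_i\setminus\operatorname{Spec}(\theta_{i-1})|\le S/D,\qquad|(\Omega\cap\operatorname{Spec}(\theta_i))\setminus U_i|\le2S/D. \tag{4}$$

Begin with $\Omega\cap\operatorname{Spec}(\delta)$. As long as at least $S/D$ points remain, apply Proposition 1 to them and remove those in the resulting progression. The process stops within $R^2$ steps, because $(1-1/R)^{R^2}S/\delta^2<S/D$.

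Reduce the progressions modulo $2J+1$, regard the reductions as subsets of $\Omega$, and let $W$ be their union. Then $W$ omits fewer than $S/D$ points of $\Omega\cap\operatorname{Spec}(\delta)$, and $|W|\le R^2e^RS\le e^{2R}S$. A reduced progression is determined by $R+1$ points of $\Omega$ and $R$ lengths not exceeding $2J+1$. Hence there are at most $|\Omega|^{4R^3}$ possibilities for $W$.

The set $W$ is now thinned. Let $t=R^3$ and draw independent pairs $(y_l,\sigma_l)$, $l\le t$, as follows. The point $y_l$ has density $|\kappa|/\|\kappa\|_1$. The sign $\sigma_l$ equals $\operatorname{sgn}\kappa(y_l)$ with probability $\|\kappa\|_1$, and is zero otherwise. Then

$$Z(k)=t^{-1}\sum_{l\le t}\sigma_le(-k\cdot y_l)$$

has mean $\hat\kappa(k)$. By Hoeffding's inequality,

$$\Pr\{|Z(k)-\hat\kappa(k)|>\eta/4\}\le4\exp(-t\eta^2/64)\le4e^{-4R}.$$

Some outcome therefore has at most $4e^{-2R}S\le S/D$ such exceptional frequencies in $W$.

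Fix this outcome and round each $y_l$ to the grid of mesh $1/(t|\Omega|)$. Since $2dJ\le|\Omega|$, this changes $Z$ on $\Omega$ by at most $2/t<\eta/4$. With the rounded $Z$, the set

$$U_i=\{k\in W:|Z(k)|\ge(\theta_{i-1}+\theta_i)/2\}$$

satisfies (4). There are at most $\{3(t|\Omega|)^d\}^t$ rounded functions $Z$. Thus $U_i$ belongs to a list, independent of $\kappa$, whose length has logarithm at most $CR^4\log|\Omega|$.

Put $\Gamma_i=U_i\setminus(U_1\cup\dots\cup U_{i-1})$, and let $\mathcal G_{ij}$ consist of all sets formed in this way from the first $i$ lists. Summing a geometric series gives the bound on $\log|\mathcal G_{ij}|$. By (4), $|\Gamma_1|\le4^jS+S/64$. For $i\ge2$, applying (4) at $i$ and at $i-1$ gives

$$|\Gamma_i|\le|U_i\setminus U_{i-1}|\le64^{-i}S+2\cdot64^{1-i}S.$$

Once $2S/D<1$, (4) shows that $U_i$ contains $\Omega\cap\operatorname{Spec}(2\delta)$. The $\Gamma_i$ therefore cover this set. ∎

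It remains to control the noise on one fixed set of frequencies. Let $Y_1,\dots,Y_n$ be independent and identically distributed in $\mathbf T^d\cup\{\partial\}$, where $\partial$ is an extra point at which all characters are defined to vanish. Suppose that the part of their law on $\mathbf T^d$ has density at most $M$. Put

$$\zeta(k)=n^{-1}\sum_l\{e(-k\cdot Y_l)-\mathbb E\,e(-k\cdot Y_l)\}.$$

**PROPOSITION 3.** *Let $\Gamma\subset\Omega$ and $u\ge\log|\Omega|$. Let $\Phi:\mathbf C\to\mathbf C$ have Lipschitz constant at most one, with $\Phi(0)=0$. Then, with probability at least $1-2e^{-u}$,*

$$\sup_{\|\kappa\|_1\le1}\Big|\sum_{k\in\Gamma}\Phi(\hat\kappa(k))\zeta(k)\Big|\le C\psi_M(|\Gamma|u/n).$$

**PROOF.** The real and imaginary parts are treated alike, so consider

$$\varphi_\kappa(y)=\operatorname{Re}\sum_{k\in\Gamma}\Phi(\hat\kappa(k))e(-k\cdot y).$$

Let $\Delta$ be the supremum over $\kappa$ of the absolute difference between the sample mean and the expectation of $\varphi_\kappa$. These functions are bounded by $|\Gamma|$, and their second moments are at most $M|\Gamma|$. Talagrand's inequality, in the form of Bousquet (2002), gives

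$$\Pr\{\Delta>2\mathbb E\Delta+C\psi_M(|\Gamma|u/n)\}\le e^{-u}.$$

By Gaussian symmetrization, and since $\varphi_0=0$,

$$\mathbb E\Delta\le C\,\mathbb E\sup_\kappa n^{-1}\sum_lg_l\varphi_\kappa(Y_l),$$

where the $g_l$ are independent standard normal variables. Put $v_l=(e(k\cdot Y_l))_{k\in\Gamma}$, and let $\Lambda$ be the largest eigenvalue of $n^{-1}\sum_lv_lv_l^*$. Given the $Y_l$, the increment of this Gaussian process between $\kappa$ and $\kappa'$ has variance at most

$$(\Lambda/n)\sum_{k\in\Gamma}|\hat\kappa(k)-\hat\kappa'(k)|^2.$$

Let the $\xi_k$ be independent, with independent standard normal real and imaginary parts. The Sudakov–Fernique inequality bounds the conditional expected supremum by $(\Lambda/n)^{1/2}$ times

$$\mathbb E\sup_\kappa\operatorname{Re}\sum_{k\in\Gamma}\hat\kappa(k)\xi_k\le\mathbb E\sup_y\Big|\sum_{k\in\Gamma}\xi_ke(-k\cdot y)\Big|\le C(|\Gamma|\log|\Omega|)^{1/2}.$$

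In the last step, Bernstein's inequality for trigonometric polynomials reduces the supremum to a grid of $C|\Omega|$ points.

For independent positive semidefinite $q\times q$ matrices of norm at most $b$, the matrix Chernoff inequality (Tropp, 2012, Section 5) bounds the expected norm of their sum by a constant times the norm of its mean plus $Cb\log q$. Here this gives

$$\mathbb E\Lambda\le C(M+|\Gamma|\log|\Omega|/n).$$

Hence $\mathbb E\Delta\le C\psi_M(|\Gamma|\log|\Omega|/n)$, which completes the proof. ∎

## 3. A deviation bound for all kernels at once

Two conditions on the kernel are used, with $\rho\ge1$ and $N\ge1$.

**(C1)** $K$ is real and square integrable, and $\int|K|\le\rho$.

**(C2)** $K$ vanishes outside $[-N,N]^d$, and $V(K)\le N$.

The number $N$ enters the bounds only through its logarithm. For the zero kernel, $h(K)=\infty$.

**THEOREM A.** *There is an absolute integer $m$ with the following property. Suppose that $f\le M$ and $u\ge0$, and put $L=\log(nN)+u$. With probability at least $1-e^{-u}$, every $K$ satisfying* (C1) *and* (C2) *obeys*

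$$\|K^{*m}*(P_n-P)\|_\infty\le C\left\{\Big(\frac{ML}{nh(K)}\Big)^{1/2}+\frac{L}{nh(K)}\right\}, \tag{5}$$

*where $C$ depends only on $d$ and $\rho$.*

**PROOF.** Dividing $K$ by $\rho$ reduces the problem to $\rho=1$. Take $m=4A+4$.

Consider first the torus setting of Section 2. We claim that, for $L'\ge\log|\Omega|$, with probability at least $1-e^{-L'}$,

$$\sup_x\Big|\sum_{k\in\Omega}\hat\kappa(k)^me(k\cdot x)\zeta(k)\Big|\le C\psi_M(\|\kappa\|_2^2L'/n)\quad\text{for all }\kappa. \tag{6}$$

Let $w(s)=\max(0,1-|\log_2s|)$, with $w(0)=0$, and put $\Phi_j(z)=z^mw(2^{j-2}|z|)$. Then $z^m=\sum_{j\ge2}\Phi_j(z)$ for $|z|\le1$. The function $\Phi_j$ vanishes for $|z|\le2^{1-j}$, and by scaling its Lipschitz constant is at most $C2^{-(m-1)j}$.

Apply Proposition 3, after normalization, to $\Phi_j$ and every $\Gamma\in\mathcal G_{ij}$, at level

$$u_{ij}=\log|\mathcal G_{ij}|+L'+i+j\le C\,16^i2^{4Aj}L'.$$

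The total probability of failure is at most $2e^{-L'}\sum_{i\ge1,\,j\ge2}e^{-i-j}\le e^{-L'}$.

Suppose that no failure occurs, and fix $\kappa$ and $x$. Observe that

$$\Phi_j(\hat\kappa(k))\,e(k\cdot x)=\Phi_j\big(\hat\kappa(k)e(k\cdot x/m)\big).$$

The argument on the right is the Fourier coefficient of a translate of $\kappa$, so it is covered by the supremum in Proposition 3. For each $j$, split the sum over $k$ among the sets $\Gamma_i$ of Proposition 2. They satisfy

$$|\Gamma_i|u_{ij}\le C\,4^{-i}2^{(4A+2)j}\|\kappa\|_2^2L'.$$

The left side of (6) is therefore at most

$$C\sum_{j\ge2}\sum_{i\ge1}2^{-(m-1)j}\,2^{-i}\,2^{(4A+2)j}\,\psi_M(\|\kappa\|_2^2L'/n).$$

The series converges by the choice of $m$, and (6) follows.

Return to $\mathbf R^d$. Partition it into cubes $I$ of side $mN$, and let $I^*$ be the concentric cube of side $3mN$. Put $p=4mN$ and

$$\kappa(y)=p^d\sum_{z\in\mathbf Z^d}K(p(y+z)).$$

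Then $\|\kappa\|_1\le1$ and $\|\kappa\|_2^2=p^d/h(K)$. Integration by parts gives $|\hat\kappa(k)|\le pN/(2\pi|k|_\infty)$.

For a fixed $I$, let $Y_l=X_l/p$ modulo one if $X_l\in I^*$, and let $Y_l=\partial$ otherwise. These variables have density at most $p^dM$ on the torus. The function $K^{*m}$ vanishes outside $[-mN,mN]^d$ and agrees with its $p$-periodization on $[-2mN,2mN]^d$. Hence, for $x\in I$,

$$K^{*m}*(P_n-P)(x)=p^{-d}\sum_{k\in\mathbf Z^d}\hat\kappa(k)^me(k\cdot x/p)\zeta(k).$$

Take $J=\lceil npN\rceil$. Outside $\Omega$ we have $|\hat\kappa(k)^m\zeta(k)|\le|\hat\kappa(k)|^2/n$, so those frequencies contribute at most $1/(nh(K))$. Since $p^{-d}\psi_{p^dM}(p^ds)=\psi_M(s)$, (6) bounds the deviation on $I$ by $C\psi_M(L'/(nh(K)))$, for all $K$, with probability at least $1-e^{-L'}$.

Put $\vartheta=e^{-u}/(2\cdot3^dn^2)$. Because $\sum_IP(I^*)=3^d$, at most $3^d/\vartheta$ cubes have $P(I^*)\ge\vartheta$. Apply the preceding bound to these cubes, with

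$$L'=\log|\Omega|+\log(2\cdot3^d/\vartheta)+u\le CL.$$

This gives (5) on all of them, except with probability at most $e^{-u}/2$.

The probability that any of the remaining $I^*$ contains two observations is at most $n^2\vartheta3^d=e^{-u}/2$. If none does, the deviation on the remaining cubes is at most

$$(n^{-1}+\vartheta)\|K^{*m}\|_\infty\le2/(nh(K)).$$

This completes the proof. ∎

Take $N$ to be a power of $n$ and $u=2\log n$. By the Borel–Cantelli lemma, Silverman's condition $nh(K_n)/\log n\to\infty$ then makes the deviation of $K_n^{*m}*P_n$ tend to zero almost surely. This holds however the kernels $K_n$, subject to (C1) and (C2), depend on the data. His Theorem B shows that the order in (5) is already attained by a single kernel of polynomially small width.

Some convolution is necessary. Let $f$ be uniform on $[0,1]$, and let $U$ be a union of at most $n$ intervals, of total length $h$, containing the sample. The kernel $K=h^{-1}1_{-U}$ has $h(K)=h$ and $V(K)\le2n/h$. Yet $K*P_n(0)=1/h$, while $K*f\le1$.

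The value of $m$ obtained above is enormous. If Proposition 1 is omitted, one can take $W=\Omega$ and $t$ of order $4^j\log|\Omega|$ in the proof of Proposition 2. This produces a single set between $\Omega\cap\operatorname{Spec}(2\delta)$ and $\operatorname{Spec}(\delta)$, from a list whose length has logarithm at most $Cj4^j\log^2|\Omega|$. The same argument then gives (5) with $m=6$ and with $L^2$ in place of $L$. Freiman's theorem is what removes the second logarithm.

Theorem A also holds for densities on $\mathbf T^d$, with the support condition deleted: take $\kappa=K$ and $p=1$, and omit the partition. The results below then hold on the torus as well, with the same proofs and no support conditions.

## 4. Estimation of the density and its derivatives

From now on fix $\rho\ge1$, $a>0$ and $M$, and put $N=2\rho n^a$. Let $\alpha$ be a multi-index, possibly zero. Derivatives are understood in the sense of distributions.

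**THEOREM B.** *There is an estimate $\hat f_\alpha$, depending only on the sample and on $\alpha,\rho,a,M$, with the following property. Whenever $f\le M$ and $D^\alpha f$ is bounded, with probability at least $1-n^{-2}$,*

$$\|\hat f_\alpha-D^\alpha f\|_\infty\le C\inf_K\Big\{\|K*D^\alpha f-D^\alpha f\|_\infty+\|D^\alpha K\|_1\,\psi_M\Big(\frac{\log n}{nh(K)}\Big)\Big\}+\frac1n. \tag{7}$$

*The infimum is over all $K$ satisfying* (C1) *and* (C2) *with $D^\alpha K$ integrable, and $C$ depends only on $d,\rho,a$.*

**PROOF.** The comparison rule of Goldenshluger and Lepski (2009, 2011) is applied to convolution powers. Enumerate a countable set $\mathcal D$ of admissible kernels that is dense for the norm $\|K\|_1+\|K\|_2+\|D^\alpha K\|_1$. By continuity, the infimum in (7) may be taken over $\mathcal D$.

Write $g=D^\alpha f$, $K^\circ=K^{*(m+1)}$ and $\tau=1+\rho^{m+1}$. Put

$$f_K=(D^\alpha K)*K^{*m}*P_n,\qquad\sigma(K)=C_1\|D^\alpha K\|_1\,\psi_M\Big(\frac{\log n}{nh(K)}\Big).$$

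By Theorem A, $C_1=C_1(d,\rho,a)$ can be fixed so that, with probability at least $1-n^{-2}$,

$$\|f_K-K^\circ*g\|_\infty\le\sigma(K)\quad\text{for all }K\in\mathcal D. \tag{8}$$

Define

$$T(K)=\tau\sigma(K)+\sup_{K'\in\mathcal D}\big(\|f_{K'}-K^\circ*f_{K'}\|_\infty-\tau\sigma(K')\big)_+ .$$

Let $\tilde K$ be the first member of $\mathcal D$ with $T(\tilde K)\le\inf T+1/n$, and set $\hat f_\alpha=f_{\tilde K}$.

On the event (8), the function $f_{K'}-K^\circ*f_{K'}$ is within $\tau\sigma(K')$ of $K'^\circ*(g-K^\circ*g)$. Therefore

$$T(K)\le\tau\sigma(K)+\tau\|K^\circ*g-g\|_\infty .$$

Since $K^\circ*f_{\tilde K}=\tilde K^\circ*f_K$,

$$\begin{aligned}\|f_{\tilde K}-f_K\|_\infty&\le\|f_{\tilde K}-K^\circ*f_{\tilde K}\|_\infty+\|f_K-\tilde K^\circ*f_K\|_\infty\\&\le T(K)+T(\tilde K)\le2T(K)+1/n.\end{aligned}$$

Telescoping gives $\|K^\circ*g-g\|_\infty\le(m+1)\rho^m\|K*g-g\|_\infty$. Combining these inequalities with (8) proves (7). ∎

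For the $r$th derivative on the line and a smooth kernel of width $w\ge n^{-1}\log n$, the stochastic term in (7) has the familiar order $\{\log n/(nw^{2r+1})\}^{1/2}$. Taking $w$ small and fixed, and using the Borel–Cantelli lemma, shows that $\hat f_\alpha$ is strongly uniformly consistent if $D^\alpha f$ is also uniformly continuous.

Let $\hat f$ be $\hat f_0$ truncated to $[0,M]$. For this estimate the variation condition on the competing kernel can be removed. Suppose that $K$ satisfies (C1) and vanishes outside $[-1,1]^d$. Its convolution with the uniform density on $[0,n^{-a}]^d$ satisfies (C1) and (C2). This operation does not decrease $h(K)$, and it increases the uniform bias by at most $\omega_f(n^{-a})$. Moreover $\|\hat f-f\|_\infty\le M$, and $\min\{M,\psi_M(s)\}\le2(Ms)^{1/2}$. Hence, for every such $K$,

$$\mathbb E\|\hat f-f\|_\infty\le C\Big\{\|K*f-f\|_\infty+\Big(\frac{M\log n}{nh(K)}\Big)^{1/2}+\omega_f(n^{-a})\Big\}+\frac{1+M}{n}, \tag{9}$$

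where $C=C(d,\rho,a)$.

## 5. Comparison with the best kernel and with the minimax risk

The next theorem replaces the right side of (9) by the actual error of the competing estimate.

**THEOREM C.** *Suppose that $f\le M$, and that $f\ge c_0>0$ on some cube of side $2b\le1$. Let $\gamma>0$. Then* (2) *holds, with the infimum over all Borel $K$ that vanish outside $[-1,1]^d$ and have $\int|K|\le\rho$. The constant depends only on $d,\rho,a,M,c_0,b,\gamma$.*

The proof needs a lower bound on the deviation of an arbitrary kernel estimate. It comes from the second moment method of minimax testing (Ingster and Suslina, 2003).

**PROPOSITION 4.** *Let $B$ be a cube or the whole torus. Let $g\ge0$ have integral $g_0\le1$, and suppose that $f\ge c_0$ wherever $g(\cdot-s)>0$ for some $s\in B$. Put $f_s=(1-g_0)f+g(\cdot-s)$. Let $\mathbf Q$ be the law of a sample of size $n$ from $f_s$, where $s$ is uniform on $B$. If $u>0$ and $u\ge n\|g\|_2^2/c_0$, then every event $\mathcal E$ satisfies*

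$$\mathbf Q(\mathcal E)^2\le\Big\{1+\frac{ng_0^2e^u}{c_0|B|u}\Big\}P^n(\mathcal E).$$

**PROOF.** Take $s,s'$ independent and uniform on $B$, and put

$$\xi=(n/c_0)\int g(y-s)g(y-s')\,dy.$$

Then $0\le\xi\le u$ and $\mathbb E\xi\le ng_0^2/(c_0|B|)$. Also $\int f_sf_{s'}/f\le1+\xi/n$. The second moment of $d\mathbf Q/dP^n$ is therefore at most $\mathbb Ee^\xi\le1+e^u\,\mathbb E\xi/u$. Apply the Cauchy–Schwarz inequality. ∎

**PROPOSITION 5.** *Under the conditions of Theorem C, there are $c>0$ and $S_0$, depending only on $d,\rho,M,c_0,b$, such that every kernel in that theorem with $S=\|K\|_2^2\ge S_0$ satisfies*

$$\mathbb E\|K*(P_n-P)\|_\infty\ge c(S\log S/n)^{1/2}.$$

**PROOF.** Isolate one observation, as in Silverman's (1978) necessity argument. Conditioning on $X_1$ and using Jensen's inequality gives

$$\mathbb E\|K*(P_n-P)\|_\infty\ge(\|K\|_\infty-\rho M)/n. \tag{10}$$

Thus $K$ may be assumed bounded. After replacing $K$ by $-K$ if necessary, there is a cube $B_1$ of side $b$ such that $K_1=K_+1_{B_1}$ has $\|K_1\|_2^2\ge c_1S$, where $c_1=c_1(d,b)>0$. Put

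$$\lambda=\{c_0\log S/(nS)\}^{1/2},\qquad c_2=c_0c_1^2/64.$$

Suppose first that $\lambda\|K\|_\infty\ge c_2\log S$. For large $S_0$ we have $\|K\|_\infty\ge S/\rho\ge2\rho M$, and (10) gives the result.

Otherwise, apply Proposition 4 with $g(y)=\lambda K_1(-y)$ and $u=\log S$. Choose the cube $B$ of side $b$ so that $f\ge c_0$ on $B-B_1$. For large $S_0$ we have $g_0\le\lambda\rho\le1$. The factor in braces is at most $1+\rho^2b^{-d}$.

Under $f_s$, the variable $K*P_n(s)-K*f(s)$ has mean at least

$$\lambda(c_1S-\rho^2M)\ge2t,\qquad t=\lambda c_1S/4.$$

Its variance is at most $(M+\lambda\|K\|_\infty)S/n\le t^2/2$. Both inequalities hold when $S_0$ is large. Since $s$ has a density, Chebyshev's inequality shows that the event $\|K*P_n-K*f\|_\infty\ge t$ has $\mathbf Q$-probability at least $\frac12$. Its $P^n$-probability is then at least $\{4(1+\rho^2b^{-d})\}^{-1}$, which proves the proposition. ∎

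To prove Theorem C, fix a kernel $K$ whose risk $r=\mathbb E\|K*P_n-f\|_\infty$ is finite. Jensen's inequality gives $\|K*f-f\|_\infty\le r$, and hence $\mathbb E\|K*(P_n-P)\|_\infty\le2r$. By (10), $K$ is essentially bounded, so it satisfies (C1). If $S=\|K\|_2^2\ge\max(S_0,n^\gamma)$, Proposition 5 gives $(S\log n/n)^{1/2}\le Cr$. Otherwise $(S\log n/n)^{1/2}\le Cn^{-1/2+\gamma}$. In either case, substitution in (9) gives (2). ∎

The estimate can also be compared with arbitrary procedures. On $\mathbf T^d$, call $\varrho$ a *modulus* if it is continuous, nonnegative, even and subadditive, with $\varrho(0)=0$. Let $\mathcal F_\varrho$ be the set of densities $f\le M$ such that $|f(x)-f(y)|\le\varrho(x-y)$ for all $x,y$. Put

$$v(\varepsilon)=|\{t:\varrho(t)\le\varepsilon\}|,\qquad\varepsilon_n=\inf\{\varepsilon>0:n\varepsilon^2v(\varepsilon)\ge\log n\}.$$

Examples are the finite sums $\varrho(t)=\sum_la_l\operatorname{dist}(k_l\cdot t,\mathbf Z)^{\beta_l}$, with $a_l>0$, $k_l\in\mathbf Z^d$ and $0<\beta_l\le1$. They describe anisotropic smoothness, dependence on a few directions, and exact or approximate periodicity. The estimate $\hat f$ uses no knowledge of $\varrho$.

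**THEOREM D.** *Let $M\ge2$, and let $\varrho$ be any modulus with $\varrho(t)\le n^{-1/2}$ for $|t|_\infty\le n^{-a}$. Then*

$$\sup_{f\in\mathcal F_\varrho}\mathbb E\|\hat f-f\|_\infty\le C\varepsilon_n,\qquad C=C(d,\rho,a,M).$$

*Suppose also that $0<\gamma<\frac12$, that $n^{-1/2+\gamma}\le\varepsilon_n\le1$, and that $n\ge n_0(\gamma)$. Then every estimate has maximum risk at least $\gamma^{1/2}\varepsilon_n/64$ over $\mathcal F_\varrho$.*

**PROOF.** In (9), take $K$ to be the uniform density on $\{\varrho\le2\varepsilon_n\}$. Its bias is at most $2\varepsilon_n$, and $h(K)=v(2\varepsilon_n)\ge\log n/(4n\varepsilon_n^2)$. The remainder terms are absorbed because $\varepsilon_n\ge(\log n/n)^{1/2}$. This proves the upper bound.

For the lower bound, put $\varepsilon=\gamma^{1/2}\varepsilon_n/2$ and $u=\gamma\log n$. The definition of $\varepsilon_n$ gives

$$n\varepsilon^2v(\varepsilon)\le u,\qquad v(\varepsilon)\le4n^{-2\gamma}\log n.$$

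Apply Proposition 4 with $f=1$, $c_0=1$, $B=\mathbf T^d$ and $g=(\varepsilon-\varrho)_+$. The uniform density and all the $f_s$ belong to $\mathcal F_\varrho$. For $n\ge n_0(\gamma)$ we have $\|f_s-1\|_\infty\ge\varepsilon/2$, and the factor in braces is at most $1+v(\varepsilon)n^\gamma\le2$.

Given an estimate $\tilde f$, let $\mathcal E=\{\|\tilde f-1\|_\infty\ge\varepsilon/4\}$. Either $P^n(\mathcal E)\ge\frac18$ or $\mathbf Q(\mathcal E^c)\ge\frac12$. In both cases the maximum risk is at least $\varepsilon/32$. ∎

Finally, the bound on $\int|K|$ cannot be deleted, whatever estimate is used. On the circle, let $q=\lfloor n^{1/2}/2\rfloor$. Form a set $\Gamma$ by choosing one integer uniformly and independently from each block $((l-1)q,lq]$, $1\le l\le q$. Put

$$f_\Gamma(x)=1+2n^{-1/2}\sum_{k\in\Gamma}\cos2\pi kx,\qquad K_\Gamma(x)=1+2\sum_{k\in\Gamma}\cos2\pi kx.$$

Each $f_\Gamma$ is a density bounded by $2$. The kernel $K_\Gamma$ is unbiased both for $f_\Gamma$ and for the uniform density. It has degree at most $n$, and $\|K_\Gamma\|_2^2=\|K_\Gamma\|_\infty=2q+1$. Bernstein's inequalities therefore show that its expected uniform error at either density is $O(n^{-1/4}(\log n)^{1/2})$.

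On the other hand, $\|f_\Gamma-1\|_\infty\to1$. Relative to uniform sampling, the likelihood ratio of the mixture over $\Gamma$ has second moment

$$\mathbb E(1+2|\Gamma\cap\Gamma'|/n)^n\le\{1+(e^2-1)/q\}^q\le e^7,$$

where $\Gamma'$ is an independent copy of $\Gamma$. By the testing argument in Theorem D, every estimate has maximum risk bounded away from zero on the family consisting of $1$ and the $f_\Gamma$. Yet each member of this family has a kernel estimate with error $O(n^{-1/4}(\log n)^{1/2})$.

## REFERENCES

[1] ALON, N. and PHAM, H. T. (2025). Random Cayley graphs and random sumsets. Preprint.

[2] BOURGAIN, J. and GAMBURD, A. (2008). Uniform expansion bounds for Cayley graphs of $SL_2(\mathbb F_p)$. *Ann. of Math.* **167** 625–642.

[3] BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

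[4] DEVROYE, L. and LUGOSI, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

[5] DONOHO, D. L. and JOHNSTONE, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

[6] EINMAHL, U. and MASON, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33** 1380–1403.

[7] GOLDENSHLUGER, A. and LEPSKI, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. *Probab. Theory Related Fields* **143** 41–71.

[8] GOLDENSHLUGER, A. and LEPSKI, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39** 1608–1632.

[9] GREEN, B. (2005). Counting sets with small sumset, and the clique number of random Cayley graphs. *Combinatorica* **25** 307–326.

[10] GREEN, B. and RUZSA, I. Z. (2007). Freiman's theorem in an arbitrary abelian group. *J. London Math. Soc.* **75** 163–175.

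[11] INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

[12] JUDITSKY, A. and NEMIROVSKI, A. (2009). Nonparametric denoising of signals with unknown local structure, I: oracle inequalities. *Appl. Comput. Harmon. Anal.* **27** 157–179.

[13] LEPSKI, O. (2013). Multivariate density estimation under sup-norm loss: oracle approach, adaptation and independence structure. *Ann. Statist.* **41** 1005–1034.

[14] MASON, D. M. (2004). A uniform functional law of the logarithm for the local empirical process. *Ann. Probab.* **32** 1391–1418.

[15] RUDELSON, M. and VERSHYNIN, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* **61** 1025–1045.

[16] SHKREDOV, I. D. (2008). On sets of large trigonometric sums. *Izv. Math.* **72** 149–168.

[17] SILVERMAN, B. W. (1978). Weak and strong uniform consistency of the kernel estimate of a density and its derivatives. *Ann. Statist.* **6** 177–184.

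[18] TAO, T. and VU, V. H. (2006). *Additive Combinatorics.* Cambridge Univ. Press.

[19] TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.
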